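\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Dimension-Free Solvability of Nearly Isometric Equations\\
Ends at Distortion $\Theta(1/\log d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of local oracle calls needed to solve a square system $F(x)=0$, where $F:\R^d\to\R^d$ changes every distance by a factor between $1-\eps$ and $1+\eps$, and $\eps\le 1/2$. Such a system has exactly one root, and its residual has no other stationary point.

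We show that the randomized complexity has a threshold at $\eps=\Theta(1/\log d)$. If $\eps\le c/\log d$, a constant expected number of queries halves the residual. If $\eps\ge C/\log d$, the same task needs more than $2^{d^{0.3}}$ queries, even for $C^\infty$ maps and an oracle that reveals $F$ near each query. More generally, more than $2^m$ queries are necessary when $m\ge3$ and $d\ge e^{C/\eps}m^3\log^2m$, and $O(\exp(de^{-c/\eps}))$ queries suffice when $\eps\le c$. Here $c,C$ are absolute constants. Deterministic algorithms need $\Omega(d)$ queries for every $\eps>0$.
\end{abstract}

\section{Introduction}

What local information can achieve on a Lipschitz problem depends on the notion of solution and on the use of randomness. Zhang et al.~\cite{zhang} gave a randomized algorithm that finds Goldstein approximately stationary points with a dimension-free number of oracle calls. Tian and So~\cite{tianso}, whose paper is our starting point, and Jordan et al.~\cite{jordan} proved that randomness is necessary for this. Goldstein's notion allows gradients at different points to cancel. Without such cancellation, stationarity is exponentially hard even for randomized algorithms~\cite{ks}.

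These results concern a scalar objective with no further structure. They leave open whether the obstruction survives when the problem is as well posed as possible. To test this, we consider
\[
\text{find } x\in\R^d \text{ such that } F(x)=0,
\]
where $F:\R^d\to\R^d$ satisfies
\begin{equation}\label{eq:iso}
(1-\eps)\|x-x'\|\le\|F(x)-F(x')\|\le(1+\eps)\|x-x'\|\qquad\text{for all }x,x'.
\end{equation}
We call $\eps$ the distortion. The root $x^*$ is unique, and the Lipschitz objective $\|F(x)\|$ equals $\|x-x^*\|$ up to a factor $1\pm\eps$. Every Jacobian is nearly orthogonal. The oracle reveals all $d$ components of $F$, and queries may be made anywhere.

If $F$ is affine, one value and one Jacobian determine the root. If the Jacobian is Lipschitz, globalized Newton-type methods succeed at a cost that depends on its Lipschitz constant~\cite{nesterov}. We ask how small $\eps$ must be for conditioning alone to make the problem tractable.

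\subsection{Our Results and Techniques.}

We determine the answer up to a constant factor (Corollary~\ref{cor:threshold}). There are absolute constants $c,C>0$ such that, for large $d$ and $\eps\le1/2$:
\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering
If $\eps\le c/\log d$, a randomized algorithm halves the residual with $O(1)$ queries.\\[2pt]
If $\eps\ge C/\log d$, no randomized algorithm does so with $2^{d^{0.3}}$ queries.}}
\end{center}
Both statements come from bounds that track $\eps$ and $d$ jointly (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For every fixed $\eps\in(0,1/2]$, however small, the lower bound is $2^{d^{1/3-o(1)}}$. Below the threshold, the separation of~\cite{tianso,jordan} reappears, now for a problem with a unique solution (Theorem~\ref{thm:det}):
\begin{center}
\fbox{For no $\eps>0$ is there a dimension-free deterministic algorithm.}
\end{center}

The main obstacle to a lower bound is topological. One would like to hide the root in a small random region and agree elsewhere with a fixed map that has no root. But every map satisfying \eqref{eq:iso} is onto, so there is no such background map. The oracle has to give away information, and we can only control how fast it does so. Our construction has three parts.

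First, we arrange planar rotations along a tree of height $m$. This gives a near-isometry in about $2^m$ variables, which must be discovered one after another although only $O(m)$ thresholds are used. A damping rule switches off rotations whose inputs are small compared with later variables. As a result, only polynomially many variables move at \emph{any} point of a very large box.

Second, we build a near-isometry with one output coordinate that is exponentially small with overwhelming probability. A random linear functional is only polynomially small, which would not keep the variables hidden.

Third, we attach one such map to each variable and place them in nearly orthogonal subspaces. Since few variables move at once, exponentially many subspaces fit in polynomial dimension. All three parts have distortion $O(1/\log\Lambda)$ at a cost of $\Lambda^{O(1)}$ in the dimension, and the distortion does not grow with $m$. This is what allows the lower bound to meet the algorithm at $1/\log d$.

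\subsection{Related Work.}

\paragraph{Oracle Complexity.}
For Goldstein stationarity, exponential deterministic lower bounds were recently proved by Kornowski~\cite{kornowski} and by Ding and Yuan~\cite{ding}. That problem remains easy for randomized algorithms. The exponential bound for Brouwer fixed points~\cite{hpv} does not assume invertible Jacobians. Yudin and Gasnikov~\cite{yudin} prove lower bounds for nonlinear systems using instances built from a single equation. The closest result we know is due to Su, Zhang and Zhao~\cite{su}. They prove an exponential bound for stationary points of functions with uniformly nondegenerate Hessians when oracle access is restricted to a ball. Here queries are unrestricted and the condition number tends to one. We use the familiar technique of revealing one hidden variable per query~\cite{ny,carmon}.

\paragraph{Geometry of Near-Isometries.}
The study of these maps goes back to John~\cite{john}; see also \cite[Chapter~14]{bl}. Matou\v{s}kov\'a~\cite{matouskova} showed that in high dimension they can be far from all isometries. Kalton~\cite{kalton} showed that on the unit ball the distance is $O(\eps\log d)$, and that this is sharp. Our threshold is an algorithmic counterpart of these results, though neither of our bounds is deduced from them. We borrow from this literature the rotation by an angle logarithmic in a norm or a ratio of norms (see also~\cite{kp}) and the midpoint estimate in Lemma~\ref{lem:mid}. Passing a coordinate along a shift, one scale at a time, is an idea from examples of Lipschitz isomorphisms of $\ell_2$ with non-surjective derivatives~\cite{ip}.

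\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $z_S$ for the restriction of $z$ to the index set $S$, and $\|z\|_{(s)}=\max_{|S|\le s}\|z_S\|$. The symbol $1\pm\gamma$ denotes $[1-\gamma,1+\gamma]$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

\paragraph{Organization.}
Section~\ref{sec:prel} collects standard tools. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Near-Isometries}

\begin{definition}
For $0<\eps\le1/2$, let $\cF_{\eps,d}$ be the set of maps $F:\R^d\to\R^d$ that satisfy \eqref{eq:iso}.
\end{definition}
Each such map is a bijection: its image is closed, and it is open by invariance of domain. It is differentiable almost everywhere by Rademacher's theorem.

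\begin{fact}[Hadamard's global inverse theorem]\label{f:had}
If $F:\R^d\to\R^d$ is smooth and all singular values of $DF(x)$ lie in $1\pm\eps$ for every $x$, where $\eps\le1/2$, then $F$ is a diffeomorphism and $F\in\cF_{\eps,d}$.
\end{fact}

\begin{fact}\label{f:lin}
Let $\gamma\le1/2$ and $p\le d$. If the singular values of $G\in\R^{d\times p}$ and $B\in\R^{p\times p}$ lie in $1\pm\gamma$, then those of $I+G(B-I)G^\top$ lie in $1\pm C\gamma$.
\end{fact}
Indeed, $G$ is within $\gamma$ of a matrix with orthonormal columns, for which the claim is clear.

\subsection{Gaussian Estimates}

\begin{fact}[cf.~\cite{vershynin}]\label{f:gauss}
\begin{itemize}
\item[(i)] Let $p\le n$. The singular values of an $n\times p$ matrix with independent $N(0,1/n)$ entries lie in $1\pm(\sqrt p+t)/\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\item[(ii)] For every $B$ there is a $B'$ with the following property. Let $X$ be a continuous centered Gaussian process indexed by a subset of the ball of radius $B$ in $\R^p$, with $p\le Bn$. If $\mathbb{E}X_a^2\le B/n$ and $\mathbb{E}(X_a-X_b)^2\le B\|a-b\|^2/n$ for all $a,b$, then $\sup_a|X_a|\le B'$ with probability at least $1-e^{-n}$.
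\end{itemize}
\end{fact}
Part (ii) combines the Sudakov--Fernique inequality with Gaussian concentration.

\section{The Threshold for Nearly Isometric Equations}\label{sec:main}

\subsection{Settings}

\paragraph{Local Oracle.}
At a query $x$, the oracle returns the germ of $F$ at $x$. Thus two maps give the same answer exactly when they agree on some neighborhood of $x$. As in~\cite{tianso}, the answer determines all derivatives that exist, but it does not specify the size of a neighborhood.

\paragraph{Algorithm Class.}
An algorithm chooses queries $x^{(1)},x^{(2)},\dots\in\R^d$ measurably from the earlier answers and a random seed. It is deterministic if it does not use the seed. It knows $\eps$ and $d$, its computation is unrestricted, and its output counts as a query.

\paragraph{Complexity.}
Let $Q(\eps,d)$ be the least $T$ such that some algorithm achieves $\min_{t\le T}\|F(x^{(t)})\|\le\frac12\|F(0)\|$ with probability at least $2/3$ for every $F\in\cF_{\eps,d}$.

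\subsection{Main Results}

\begin{theorem}[randomized lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, let $m\ge3$ be an integer, and let $d\ge e^{C/\eps}m^3\log^2m$. For every randomized algorithm there is a $C^\infty$ map $F\in\cF_{\eps,d}$ with $\|F(0)\|=1$ such that
\[
\mathbb{P}\Big(\min_{t\le2^m}\|F(x^{(t)})\|\ge1-2^{-m}\Big)\ge1-2^{-m}.
\]
\end{theorem}

The algorithm is a gradient step for $\frac12\|F\|^2$ in which the Jacobian is evaluated at a distant random point.

\begin{theorem}[randomized upper bound]\label{thm:upper}
There is an absolute constant $c>0$ such that for $0<\eps\le c$ and every $d$ there is an explicit $\kappa\in(0,1]$ with the following property. For $F\in\cF_{\eps,d}$, a point $x$ with $F(x)\ne0$, and $g\sim N(0,I_d)$, put
\[
x^+=x-DF\big(x+\kappa\|F(x)\|\,g\big)^\top F(x).
\]
Then $\|F(x^+)\|\le\frac12\|F(x)\|$ with probability at least $c\exp(-de^{-c/\eps})$. Consequently $Q(\eps,d)=O(\exp(de^{-c/\eps}))$.
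\end{theorem}

\begin{corollary}[threshold]\label{cor:threshold}
\begin{itemize}
\item[(i)] Let $d\ge3$ and $\eps\le c/\log d$. Then $Q(\eps,d)=O(1)$, and for $0<\delta\le1/2$ a point with $\|F(x)\|\le\delta\|F(0)\|$ is found with $O(\log(1/\delta))$ expected queries.
\item[(ii)] For every $a\in(0,1/3)$ there is a $C_a$ such that $Q(\eps,d)>2^{d^a}$ whenever $C_a/\log d\le\eps\le1/2$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), repeat the step of Theorem~\ref{thm:upper} and accept it whenever it halves the residual. For (ii), apply Theorem~\ref{thm:lower} with $m=\lceil d^a\rceil$. We have $e^{C/\eps}\le d^{C/C_a}$ and $d\ge e^{2C_a}$, so its hypothesis holds when $C_a$ is large.
\end{proof}

\begin{theorem}[deterministic lower bound]\label{thm:det}
Let $0<\eps\le1/2$ and $d\ge2T+1$. For every deterministic algorithm there is a $C^\infty$ map $F\in\cF_{\eps,d}$ with $\|F(0)\|=1$ and $\min_{t\le T}\|F(x^{(t)})\|\ge3/4$.
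\end{theorem}

\begin{remark}
For the maps in Theorem~\ref{thm:lower}, the function $f=\|F\|$ is $\frac32$-Lipschitz and $f(0)-\inf f=1$. Its Goldstein approximately stationary points can therefore be found with dimension-free complexity~\cite{zhang}. On the other hand, $\|\nabla f\|\ge1/2$ away from the root. Any point within distance $1/4$ of a point with a Clarke subgradient of norm below $1/2$ thus has residual at most $3/8$. So near-approximate stationarity remains intractable for these objectives, even when the oracle reveals the smooth inner map $F$.
\end{remark}

\subsection{Proofs}

Fix a smooth nondecreasing $\vartheta:\R\to[0,1]$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$, and $\vartheta'\le2$. \emph{Rotating} a pair $(p,w)$ by $\theta$ means replacing it with $(p\cos\theta+w\sin\theta,\ w\cos\theta-p\sin\theta)$. In particular, a quarter turn moves $w$ to the first position.

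\subsubsection{The Construction}

Let $m\ge3$, and let $\Lambda$ exceed a sufficiently large absolute constant. The constants $C$ below depend on neither parameter. Put
\[
\lambda=\frac1{\log\Lambda},\quad \Gamma=\Lambda^{10\log m},\quad P=\Gamma^{8m+8},\quad
A=\lceil\Lambda^5m\rceil,\quad s=\lceil\Lambda^7m^2\log m\rceil .
\]
Note that $\Gamma\ge(\Lambda m)^5$. We use two smooth switches, both equal to zero for $r\le1$:
\[
\chi(r)=\vartheta(\lambda\log r),\qquad
\Theta(r)=\frac\pi2\cdot\frac{m-m^{1-\vartheta(\log r/\log\Gamma)}}{m-1}.
\]
We have $\chi=1$ on $[\Lambda,\infty)$ and $\Theta=\pi/2$ on $[\Gamma,\infty)$. Differentiation gives
\begin{equation}\label{eq:switch}
0\le r\chi'(r)\le2\lambda,\qquad
0\le r\Theta'(r)\le\frac\lambda5\Big(\frac\pi2-\Theta(r)+\frac{\pi}{2(m-1)}\Big)\le\lambda\Big(\cos\Theta(r)+\frac1m\Big).
\end{equation}

\paragraph{A Sparse Tree of Rotations.}
Let $\mathcal T_0$ be a single vertex. Let $\mathcal T_h$ be a root with three ordered subtrees $\mathcal T_{h-1},\mathcal T_{h-1},\mathcal T_0$. Number the $N=3\cdot2^m-2$ vertices of $\mathcal T_m$ in preorder, so that the root is $1$ and every subtree is an interval.

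A \emph{node} is a vertex $v$ of height $h\ge1$. Write $v_1,v_2,v_3$ for its children, put $t_0=v$, and let $t_i$ be the last vertex in the subtree of $v_i$. Then $v_i=t_{i-1}+1$ and $t_3=v_3$. Let $D(v)=\{v,v_1,t_1,v_2,t_2,v_3\}$. Each vertex belongs to at most two of the sets $D(v)$.

Let $z\in\R^N$ and $\nu\ge1$. Put $\zeta_\alpha=z_\alpha\vartheta(|z_\alpha|/\nu-1)$. Thus $\zeta_\alpha=0$ if $|z_\alpha|\le\nu$, and $\zeta_\alpha=z_\alpha$ if $|z_\alpha|\ge2\nu$. For $1\le t\le N+1$, we measure the tail of $z$ by
\[
M_t=\Big(\Gamma^2\nu^2+\log\sum_{S}\exp\|\zeta_S\|^2\Big)^{1/2},
\]
where $S$ ranges over the subsets of $\{t,\dots,N\}$ of size at most $A$, including the empty set. The sequence $M_t$ is nonincreasing. Since $A\log(N+1)\le\Gamma^2$,
\begin{equation}\label{eq:M}
\Gamma^2\nu^2+\max_S\|\zeta_S\|^2\le M_t^2\le2\Gamma^2\nu^2+\max_S\|\zeta_S\|^2 .
\end{equation}
In particular $|z_t|\le M_t$. Define thresholds $\rho_{h,i}=\Gamma^{8h+2i}\nu$ for $0\le i\le4$, so that $\rho_{h,4}=\rho_{h+1,0}$ and $\rho_{m,4}=P\nu$. For a node $v$ of height $h$, put
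\[
\mu_v=M_{t_3+1},\qquad a_v=\big(\rho_{h,0}^2+m\|\zeta_{D(v)}\|^2\big)^{1/2},
\]
\[
\theta_{v,i}=\Theta\Big(\frac{M_{t_{i-1}}}{\rho_{h,i}}\Big)\cdot
\begin{cases}\chi(\Lambda a_v/\mu_v),&i=1,2,\\ \chi(\Lambda^2a_v/\mu_v),&i=3.\end{cases}
\]
The \emph{gate} $(v,i)$ rotates the coordinates $(v,v_i)$ by $\theta_{v,i}$. We apply the gates in order of increasing height, and in the order $i=1,2,3$ at each node. Their product is an orthogonal matrix $R=R(z,\nu)$ that depends smoothly on $(z,\nu)$. All angles are computed from the input, and they depend on $z$ only through $\zeta$.

Call a node $v$ of height $h$ \emph{local} if $\mu_v\ge\rho_{h,0}$. This holds in particular if $a_v\le\mu_v$.

\begin{lemma}\label{lem:local}
Let $v$ be local. In the product of the gates that precede those at $v$, the rows $v,v_1,v_2,v_3$ are supported in $D(v)$. Hence, when $Rz$ is computed, the four values entering the gates at $v$ have norm at most $\|\zeta_{D(v)}\|+5\nu$.
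\end{lemma}
\begin{proof}
The coordinates of $v$ and of its leaf children are still untouched. Let $u$ be a child that is a node. Each tail in the $\Theta$-factors at $u$ is at least $\mu_v\ge\Gamma\rho_{h-1,3}$, so these factors equal $\pi/2$. If $a_u\ge\mu_u/\Lambda$, the third gate at $u$ is a quarter turn. Otherwise the first two angles vanish. In both cases row $u$ ends up supported in $\{u,u_3\}\subseteq D(v)$. The rows are orthonormal and $\|z_{D(v)}-\zeta_{D(v)}\|\le2\sqrt6\,\nu$, which gives the last claim.
\end{proof}

In the computation of $Rz$, let $w_i$ be the value of coordinate $v_i$ just before gate $(v,i)$. Let $p_i$ be the value of coordinate $v$ just after that gate, and let $p_0=z_v$.

\begin{lemma}\label{lem:values}
At every node of height $h$,
\[
|w_i|\le2M_{t_i}+\rho_{h,0}\quad(1\le i\le3),\qquad |p_i|\le2M_{t_i}+\rho_{h,i+1}\quad(0\le i\le3).
\]
\end{lemma}
\begin{proof}
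We use induction on $h$ and then on $i$. The bounds for $p_0$ and for leaf children follow from $|z_t|\le M_t$. For any other child, the bound for $w_i$ is the bound for $p_3$ at that child.

If $a_v\le\mu_v$, Lemma~\ref{lem:local} gives $|p_i|\le2a_v\le2M_{t_i}$. Otherwise all $\chi$-factors at $v$ equal one. If moreover $M_{t_{i-1}}\ge\Gamma\rho_{h,i}$, then $p_i=w_i$. In the remaining case,
$|p_i|\le|p_{i-1}|+|w_i|\le(4\Gamma+2)\rho_{h,i}\le\rho_{h,i+1}$.
\end{proof}

\begin{lemma}[one variable at a time]\label{lem:chain}
Let $1\le t<N$, and suppose that $|z_\alpha|\le\nu$ for all $\alpha>t$. Then $R$ is unchanged when these coordinates are set to zero, $R$ fixes $e_\alpha$ for all $\alpha>t+1$, and $|(Rz)_1|\le2P\nu$. If $\|z\|_\infty\le\nu$, then $R=I$.
\end{lemma}
\begin{proof}
We have $\zeta_\alpha=0$ for $\alpha>t$, which gives the first claim. By \eqref{eq:M}, $M_\alpha\le2\Gamma\nu$ for $\alpha>t$. Hence every gate with $v_i=t_{i-1}+1>t+1$ has angle zero. If $\zeta=0$, the same is true of all gates. Finally, Lemma~\ref{lem:values} at the root gives $|(Rz)_1|\le4\Gamma\nu+P\nu$.
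\end{proof}

For the next two lemmas, fix $(z,\nu)$ with $\|z\|_\infty\le P^4\nu$. Then $M_1\le P^5\nu$. The nonempty sets
\[
I_j=\{t:2^j\nu\le M_t<2^{j+1}\nu\}
\]
partition $\{1,\dots,N+1\}$ into $K=O(m\log m\log\Lambda)$ intervals, and $AK\le s$.

Call a node $v$ of height $h$ \emph{active} if $a_v\ge\mu_v/\Lambda^2$ and $M_v\ge\rho_{h,1}$. At any other node, the three angles vanish on a neighborhood of $(z,\nu)$. Call an active node \emph{regular} if $\mu_v\ge\rho_{h,1}$. At each height, every active node except possibly the last is regular. A regular node is local and has $a_v\ge2\rho_{h,0}$, so
\begin{equation}\label{eq:regular}
\|\zeta_{D(v)}\|^2\ge\frac{a_v^2}{2m}\ge\frac{\mu_v^2}{2\Lambda^4m},
\qquad \|\zeta_{D(v)}\|\ge5\nu .
\end{equation}
Let $V_j$ be the set of regular nodes for which both $v$ and $t_3+1$ lie in $I_j$.

\begin{lemma}[sparsity]\label{lem:sparse}
We have $|V_j|\le16\Lambda^4m$ and $\sum_{v\in V_j}\|\zeta_{D(v)}\|^2\le8\cdot4^j\nu^2$. At most $2m$ other active nodes satisfy $t_3+1\in I_j$. Consequently, the union of $D(v)$ over all active nodes has at most $s$ elements.
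\end{lemma}
\begin{proof}
Take any subfamily of $V_j$ with at most $A/6$ members. Its sets $D(v)$ cover at most $A$ indices of $I_j$, each at most twice. By \eqref{eq:M}, the sum of $\|\zeta_{D(v)}\|^2$ over the subfamily is at most $8\cdot4^j\nu^2$. By \eqref{eq:regular}, the subfamily has at most $16\Lambda^4m$ members. Since $A/6\ge16\Lambda^4m+1$, both bounds hold for $V_j$ itself.

Any other active node with $t_3+1\in I_j$ either is not regular or has the vertex $\min I_j-1$ in its subtree. There are at most $m$ nodes of each kind. Finally, $6\cdot18\Lambda^4mK\le s$.
\end{proof}

The main lemma of this part shows that the variation of the angles has a small effect, with no loss in the height of the tree. A dot denotes the derivative in a direction $(\dot z,\dot\nu)$.

\begin{lemma}[slow variation]\label{lem:slow}
$\|\dot Rz\|\le C\lambda\|\dot z\|_{(s)}+P^2|\dot\nu|$.
\end{lemma}
\begin{proof}
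Put $Z=\|\dot z\|_{(s)}+P\sqrt s\,|\dot\nu|$. It suffices to show that $\|\dot Rz\|\le C\lambda Z$. Since $|\dot\zeta_\alpha|\le C(|\dot z_\alpha|+|\dot\nu|)$, we have $\|\dot\zeta\|_{(s)}\le CZ$.

\emph{Step 1: the tails.}
Differentiating the definition of $M_t$ gives
\[
M_t|\dot M_t|\le\Gamma^2\nu|\dot\nu|+\max_S|\langle\zeta_S,\dot\zeta_S\rangle| .
\]
Let $Y_i$ be the largest norm of $\dot\zeta$ on at most $A$ indices in $I_i$. Since $AK\le s$, we have $\sum_iY_i^2\le CZ^2$. For $t\in I_j$, split $S$ among the intervals $I_i$ with $i\le j$, and use $\|\zeta_{S\cap I_i}\|\le2^{i+1}\nu$. This gives
\begin{equation}\label{eq:hardy}
|\dot M_t|\le E_j:=P|\dot\nu|+\sum_{i\le j}2^{i+1-j}Y_i,
\qquad \sum_jE_j^2\le CZ^2,
\end{equation}
where the second bound follows from Young's convolution inequality.

For a gate $g=(v,i)$, put $n_g=\|(p_{i-1},w_i)\|$ and $\xi_g=(\partial R/\partial\theta_g)z$. Then $\dot Rz=\sum_g\dot\theta_g\xi_g$ and $\|\xi_g\|=n_g$. The vector $R^\top\xi_g$ is a combination of rows $v$ and $v_i$ of the product of the preceding gates. It is therefore supported in the subtree of $v$, and in $D(v)$ if $v$ is local. Write $\dot\theta_g=\dot\theta^\chi_g+\dot\theta^\Theta_g$ according to which factor is differentiated.

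\emph{Step 2: the $\chi$-factors.}
Only active nodes with $a_v\le\mu_v$ contribute. They are local, so $n_g\le2a_v/\sqrt m$. By \eqref{eq:switch},
\[
|\dot\theta^\chi_g|\le C\lambda\Big(\frac{|\dot a_v|}{a_v}+\frac{|\dot\mu_v|}{\mu_v}\Big),
\qquad |\dot a_v|\le\sqrt m\,\|\dot\zeta_{D(v)}\|+P|\dot\nu| .
\]
Each index lies in the support of at most six of the corresponding vectors $R^\top\xi_g$. Summing over the contributing nodes, we get
\[
\Big\|\sum_g\dot\theta^\chi_g\xi_g\Big\|^2\le
C\lambda^2\sum_v\Big(\|\dot\zeta_{D(v)}\|^2+P^2\dot\nu^2+\frac{a_v^2}{m\mu_v^2}\,\dot\mu_v^2\Big).
\]
The first two terms sum to at most $CZ^2$ by Lemma~\ref{lem:sparse}. For the third, group the nodes by the interval $I_j$ that contains $t_3+1$. The weights $a_v^2/(m\mu_v^2)$ sum to at most $16$ over $V_j$, by \eqref{eq:regular} and Lemma~\ref{lem:sparse}. The other nodes in the group number at most $2m$, and each has weight at most $1/m$. By \eqref{eq:hardy}, the right-hand side is at most $C\lambda^2Z^2$.

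\emph{Step 3: the sizes of the $\Theta$-terms.}
Call $g=(v,i)$ \emph{turning} if $v$ is active and $\rho_{h,i}<M_{t_{i-1}}<\Gamma\rho_{h,i}$. Only turning gates have $\dot\theta^\Theta_g\ne0$. Let $g$ be turning, with $t_{i-1}\in I_j$. Since $M_{t_{i-1}}\le P\nu$, and since the $\chi$-factor can only decrease the angle, \eqref{eq:switch} and \eqref{eq:hardy} give
\begin{equation}\label{eq:beta}
n_g|\dot\theta^\Theta_g|\le\Big(\cos\theta_g+\frac1m\Big)\beta_g,
\qquad \beta_g:=\frac{2\lambda n_gE_j}{2^j\nu}.
\end{equation}
All turning gates with $t_{i-1}\in I_j$ have the same pair $(h,i)$, because the turning ranges are separated by a factor of at least $\Gamma$. Their nodes therefore have disjoint subtrees. All of these nodes except the first and the last belong to $V_j$, and for them $n_g\le2\|\zeta_{D(v)}\|$ by Lemma~\ref{lem:local} and \eqref{eq:regular}. For the first and the last, Lemma~\ref{lem:values} gives $n_g\le6M_{t_{i-1}}$. The sum of $n_g^2$ over these gates is thus at most $C4^j\nu^2$, and so
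\begin{equation}\label{eq:betasum}
\sum_g\beta_g^2\le C\lambda^2Z^2 .
\end{equation}

\emph{Step 4: adding the $\Theta$-terms.}
By \eqref{eq:beta}, each $\dot\theta^\Theta_g\xi_g$ splits into two multiples of $\xi_g$, with norms at most $\beta_g\cos\theta_g$ and $\beta_g/m$. For fixed $(h,i)$ the vectors $\xi_g$ are orthogonal, and there are $3m$ such pairs. The second parts therefore add up to a vector of norm at most $3(\sum_g\beta_g^2)^{1/2}$.

The sum of the first parts is produced as follows. Start from the zero vector and apply the gates in order. Just after each turning gate $g$, add a vector of norm at most $\beta_g\cos\theta_g$ in its plane. Give each coordinate weight $4$ until it has served as the child in a gate, and weight $1$ afterwards, when it is never used again. Let $\Psi$ be the weighted sum of the squared coordinates. A gate that is not turning does not increase $\Psi$.

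Just before a turning gate $g=(v,i)$, coordinate $v$ is zero. Indeed, only the earlier gates at $v$ and the gates below $v_1,\dots,v_{i-1}$ can have influenced it. Each of these has a tail at least $M_{t_{i-1}}>\rho_{h,i}$ and a threshold at most $\rho_{h,i}/\Gamma^2$, so none is turning. Let $e$ be the absolute value of coordinate $v_i$, and put $b=\cos\theta_g$. After the gate and the addition, the squares of coordinates $v$ and $v_i$ are at most
\[
(e\sin\theta_g+b\beta_g)^2\le\big(1-\tfrac{b^2}2\big)e^2+3\beta_g^2
\qquad\text{and}\qquad
b^2(e+\beta_g)^2\le2b^2e^2+2\beta_g^2 .
\]
Hence $\Psi$ increases by at most $14\beta_g^2$. The final vector has squared norm at most $14\sum_g\beta_g^2$, and \eqref{eq:betasum} completes the proof.
\end{proof}

\paragraph{A Concentrating Near-Isometry.}
Let $k\ge1$ be an integer, and put $n=\lceil\Lambda^9k\rceil$ and $\tau=\Lambda^{-4}$. For $u=(u_0,u')\in\R\times\R^n$, put $\sigma=\sigma(u)=(1+\|u'\|^2)^{1/2}$.

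\begin{lemma}\label{lem:conc}
There is a random smooth diffeomorphism $\Phi$ of $\R^{1+n}$ with the following properties.
\begin{itemize}
\item[(i)] At every $u$, the singular values of $D\Phi(u)$ lie in $1\pm C\lambda$, and $\|\Phi(u)-u\|\le\sigma(u)$.
\item[(ii)] For each fixed $u$ with $|u_0|\le\tau\|u'\|/2$, we have $|\Phi(u)_0|\le\Lambda^{-k}\sigma(u)$ with probability at least $1-e^{-k}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_k$ be independent smooth centered Gaussian fields on $\R^n$ with covariance $n^{-1}e^{-\|y-y'\|^2/2}$. Define
\[
f_0(u)=u_0,\qquad f_j(u)=\sigma\Lambda^{-j}\psi_j(\Lambda^ju'/\sigma)\quad(1\le j\le k),
\qquad G=[\nabla f_0,\dots,\nabla f_k].
\]
We will treat the $f_j$ as coordinates and shift each of them into the place of the next.

\emph{Typical points.} Call $u$ \emph{typical} if the following conditions hold, where $\sigma=\sigma(u)$ and $C_1$ is a large absolute constant:
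\begin{itemize}
\item[(T1)] $\sum_{j=0}^k(\Lambda^jf_j(u)/\sigma)^2\le\tau^2$;
\item[(T2)] the singular values of $G(u)$ lie in $1\pm\tau$;
\item[(T3)] $\big\|\sum_{j=1}^kb_j\sigma\Lambda^{-j}\nabla^2f_j(u)\big\|\le C_1\|b\|$ for all $b\in\R^k$;
\item[(T4)] $\|D^rf_j\|\le C_1(\Lambda^j/\sigma)^{r-1}$ on the ball of radius $\sigma\Lambda^{-j}/2$ about $u$, for $r=1,2,3$ and all $j$.
\end{itemize}
Fix $u$ as in (ii), and put $y=u'/\sigma$. At the point $\Lambda^jy$, the value $\psi_j$ and the entries of $\nabla\psi_j$ are independent $N(0,1/n)$ variables. Moreover,
\[
\nabla_{u'}f_j=\nabla\psi_j+\big(\Lambda^{-j}\psi_j-\langle y,\nabla\psi_j\rangle\big)y .
\]
These gradients thus form a Gaussian matrix plus a rank-one correction, and they are orthogonal to $\nabla f_0=e_0$. Since $k\le\tau^2n/\Lambda$, Fact~\ref{f:gauss}(i) and the $\chi^2$ tail bound give (T1) and (T2) except with probability $Ce^{-c\tau^2n}$.

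The $r$-th derivatives of $\sigma$ and $y$ have norms $O(\sigma^{1-r})$ and $O(\sigma^{-r})$ for $r\le4$. By the chain rule, each $r$-th derivative of $f_j$ ($j\ge1$) in unit directions is a centered Gaussian with standard deviation at most $C(\Lambda^j/\sigma)^{r-1}/\sqrt n$. Apply Fact~\ref{f:gauss}(ii), after rescaling, to the process indexed by a point of the ball and $r$ unit directions. This gives (T4). Applying it to the process indexed by a unit vector $b$ and one unit direction, and using independence over $j$, gives (T3). So $u$ is typical except with probability $Ce^{-c\Lambda k}+(3k+1)e^{-n}\le e^{-k}$.

\emph{Definition of $\Phi$.} If there is no typical point, let $\Phi$ be the identity. Otherwise, mollify the distance to the set of typical points with a fixed kernel. This gives a smooth $1$-Lipschitz function $\Delta$ within $\tau\Lambda^{-k}$ of that distance. Put
\[
\ell_j=\tau\sigma\Lambda^{1-j},\qquad \varphi_j=\frac\pi2\big(1-\chi(\Delta/\ell_j)\big).
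\]
Let $V=V(u)$ rotate the coordinates $(0,j)$ of $\R^{1+k}$ by $\varphi_j$, in the order $j=1,\dots,k$. With $f=(f_0,\dots,f_k)$, define
\[
\delta=(V-I)f,\qquad \Phi(u)=u+G\delta .
\]
At a typical point all rotations are quarter turns, so $\Phi(u)_0=(Vf)_0=f_k(u)$. Now (T1) proves (ii).

\emph{The Jacobian.} Fix an arbitrary $u$. If $\Delta>\Lambda\ell_1$, then $\Phi$ is the identity near $u$. Otherwise, let $J\le k$ be the largest index with $\Delta\le\Lambda\ell_J$. The angles with $j>J$ vanish near $u$, so we discard those indices. For $j<J$ we have $\varphi_j=\pi/2$ and $\nabla\varphi_j=0$ at $u$. Hence
\begin{equation}\label{eq:DPhi}
D\Phi=I+G(V-I)G^\top+\sum_{j=1}^J\delta_j\nabla^2f_j
+G\Big(\frac{\partial V}{\partial\varphi_J}f\Big)\nabla\varphi_J^\top .
\end{equation}
Choose a typical $u^*$ with $\|u-u^*\|\le2\max\{\Delta,\ell_J\}\le2\sigma\Lambda^{-J-2}$. Then $\sigma(u^*)$ is within a factor of two of $\sigma$, and $u$ lies in the balls of (T4) about $u^*$ for all $j\le J$. Also $\sum_{j\le J}\Lambda^j\|u-u^*\|/\sigma\le C\Lambda^{-2}$. By (T4) and the mean value theorem, conditions (T1)--(T3) hold at $u$ for the indices $j\le J$, with $C\Lambda^{-2}$ in place of $\tau$ and $C$ in place of $C_1$. In particular $\|G\delta\|\le\sigma$.

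By Fact~\ref{f:lin}, the singular values of $I+G(V-I)G^\top$ lie in $1\pm C\Lambda^{-2}$. Since $|\delta_j|\le|f_{j-1}|+2|f_j|$, the vector $(\Lambda^j\delta_j/\sigma)_{1\le j\le J}$ has norm at most $C/\Lambda$. By (T3), so does the sum in \eqref{eq:DPhi}. The last term vanishes unless $\Delta\ge\ell_J$. In that case, (T1) and (T4) at $u^*$ give $|f_{J-1}(u)|+|f_J(u)|\le C\Delta$, while $\|\nabla\varphi_J\|\le C\lambda/\Delta$. The last term therefore has norm at most $C\lambda$. This proves (i), and $\Phi$ is a diffeomorphism by Fact~\ref{f:had}.
\end{proof}

\paragraph{Packing the Tree into Low Dimension.}
Take $k=\lceil4\log P/\log\Lambda\rceil$, so that $\Lambda^{-k}\le P^{-4}$ and $320m\le k\le Cm\log m$. Put $q=n+1$ and $\eta=P^{-3}$. Assume that
\begin{equation}\label{eq:dim}
d\ge\Lambda^{19}m^3\log^2m,
\end{equation}
which implies $d-1\ge\Lambda^2sq$.

For $\alpha=2,\dots,N$, draw a map $\Phi_\alpha$ from Lemma~\ref{lem:conc} and a matrix $W_\alpha\in\R^{(d-1)\times q}$ with $N(0,1/(d-1))$ entries, all independently. We call $(W_\alpha,\Phi_\alpha)$ \emph{block} $\alpha$. For $x=(x_1,x')\in\R\times\R^{d-1}$, define
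\begin{gather*}
u_\alpha=W_\alpha^\top x',\qquad z_1=x_1,\qquad z_\alpha=\Phi_\alpha(u_\alpha)_0,\qquad
\nu=(1+\eta^2\|x\|^2)^{1/2},\\
\hat z=R(z,\nu)z,\qquad
\hat u_\alpha=\Phi_\alpha^{-1}\big(\Phi_\alpha(u_\alpha)+(\hat z_\alpha-z_\alpha)e_0\big).
\end{gather*}
The final construction is the smooth map
\[
H(x)=\Big(\hat z_1,\ x'+\sum_{\alpha=2}^NW_\alpha(\hat u_\alpha-u_\alpha)\Big).
\]
Let $\mathcal E$ be the event that every concatenation of at most $s$ distinct matrices $W_\alpha$ has its singular values in $1\pm2/\Lambda$. By Fact~\ref{f:gauss}(i) with $t=\sqrt{sq}$, this event fails with probability at most $2N^se^{-sq/2}\le e^{-k}$.

\begin{lemma}\label{lem:H}
On $\mathcal E$, the singular values of $DH(x)$ lie in $1\pm C\lambda$ for every $x\in\R^d$.
\end{lemma}
\begin{proof}
Fix $x$. By Lemma~\ref{lem:conc}(i), $\|z\|_\infty\le C(1+\|x\|)\le P^4\nu$, so Lemmas~\ref{lem:sparse} and~\ref{lem:slow} apply. There is thus a set $S$ of at most $s$ blocks such that, near $x$, the matrix $R$ acts only on $S\cup\{1\}$. For the other blocks, $\hat u_\alpha=u_\alpha$ near $x$.

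Let $W=\operatorname{diag}(1,[W_\alpha]_{\alpha\in S})$, and let $\Phi_S$ be the product of the identity on $\R$ and the maps $\Phi_\alpha$ for $\alpha\in S$. Near $x$,
\[
H(x)=x+W\big(\Phi_S^{-1}(\widetilde R\,\Phi_S(W^\top x))-W^\top x\big),
\]
where the orthogonal matrix $\widetilde R$ acts as $R$ on the coordinates $z_\alpha$ and fixes all other coordinates.

If $\widetilde R$ is held fixed, the derivative is $I+W(B-I)W^\top$, where $B$ has singular values in $1\pm C\lambda$. Fact~\ref{f:lin} applies to this matrix. In a direction $\dot x$, the variation of $\widetilde R$ adds a vector of norm at most $C\|\dot Rz\|$. Since $\mathcal E$ concerns \emph{every} choice of $s$ blocks, we have $\|\dot z\|_{(s)}\le C\|\dot x\|$. Also $|\dot\nu|\le\eta\|\dot x\|$. Lemma~\ref{lem:slow} now gives $\|\dot Rz\|\le(C\lambda+P^{-1})\|\dot x\|\le C\lambda\|\dot x\|$.
\end{proof}

\subsubsection{Hardness Results}

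\paragraph{Randomized Algorithms.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Lambda=e^{C_0/\eps}$, where $C_0$ is a large absolute constant. Then \eqref{eq:dim} is the hypothesis of the theorem with $C=19C_0$. Put
\[
F(x)=\eta H(x/\eta)-e_1 .
\]
On $\mathcal E$, Lemma~\ref{lem:H} and Fact~\ref{f:had} give $F\in\cF_{\eps,d}$.

Say that block $\alpha$ is \emph{silent} at a point $x$ in the domain of $H$ if $|z_\alpha(x)|<\nu(x)$. Suppose that $x$ is independent of block $\alpha$. Given $x$, the vector $u_\alpha$ is an isotropic Gaussian with variance $\|x'\|^2/(d-1)$ per coordinate. Except with probability $e^{-k}$, it has norm at most $\|x\|$ and satisfies the hypothesis of Lemma~\ref{lem:conc}(ii). Hence, except with probability $2e^{-k}$,
\[
|z_\alpha(x)|\le P^{-4}(1+\|x\|^2)^{1/2}<\nu(x),
\]
and the block is silent.

Define $H^{[p]}$ in the same way as $H$, but with $z_\alpha$ replaced by zero and the $\alpha$-th summand omitted for all $\alpha>p$. This map depends only on blocks $2,\dots,p$. Suppose that $1\le t<N$ and that all blocks $\alpha>t$ are silent at $x$. They are then silent near $x$, and Lemma~\ref{lem:chain} gives
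\begin{equation}\label{eq:germ}
H=H^{[t+1]}\ \text{near }x,\qquad |H(x)_1|\le2P\nu(x).
\end{equation}
If all blocks are silent at $0$, the same lemma gives $H(0)=0$.

Let $T=2^m<N$. Simulate the algorithm, answering its $t$-th query with the germ of $\eta H^{[t+1]}(\cdot/\eta)-e_1$. The simulated query $x^{(t)}$ depends only on the seed and on blocks $2,\dots,t$. Consider the event that $\mathcal E$ holds, that all blocks are silent at $0$, and that for each $t\le T$ all blocks $\alpha>t$ are silent at $x^{(t)}/\eta$. This event fails with probability at most
\[
e^{-k}+2(T+1)Ne^{-k}\le2^{-m}.
\]

On this event, $F\in\cF_{\eps,d}$ and $F(0)=-e_1$. By \eqref{eq:germ} and induction on $t$, the simulation coincides with the true run on $F$, and
\[
|F(x^{(t)})_1+1|\le2P^{-2}\big(1+\|x^{(t)}\|\big).
\]
If $\|x^{(t)}\|\le4$, then $\|F(x^{(t)})\|\ge1-10P^{-2}\ge1-2^{-m}$. Otherwise \eqref{eq:iso} gives $\|F(x^{(t)})\|\ge\|x^{(t)}\|/2-1\ge1$. By averaging, some fixed choice of the blocks makes the event hold with probability at least $1-2^{-m}$ over the seed.
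\end{proof}

\paragraph{Deterministic Algorithms.}
Here hidden directions can be chosen exactly orthogonal to the queries, as in~\cite{ny,carmon,tianso}, and a single chain of rotations suffices.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $L\ge4$, and put $r_t=L^{2(t-T-2)}$. For $2\le t\le T+1$, let $U_t:\R^{T+1}\to\R^{T+1}$ rotate $(z_1,z_t)$ by the angle
\[
\frac\pi2\,\vartheta\Big(\frac{\log(\|(z_1,z_t)\|/r_t)}{\log L}\Big),
\]
understood as zero when $z_1=z_t=0$. The Jacobian of $U_t$ is within $\pi/\log L$ of an orthogonal matrix. For large $L$, the Jacobian of $U=U_{T+1}\circ\dots\circ U_2$ therefore has its singular values in $1\pm\eps$. Also $U(0)=0$.

Suppose that $t\le T$ and $z_\alpha=0$ for all $\alpha>t$. After $U_{t+1}$, the first coordinate has absolute value at most $Lr_{t+1}<r_{t+2}$. All later maps act as the identity nearby. So $U=U_{t+1}\circ\dots\circ U_2$ near $z$, and $|U(z)_1|\le1/L$.

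We choose the orthonormal columns $w_1,\dots,w_{T+1}$ of a matrix $W$ during the run, and set
\[
F(x)=x+W\big(U(W^\top x)-W^\top x\big)-w_1 .
\]
Start with $w_1=e_1$. After query $t$, choose a unit vector $w_{t+1}$ orthogonal to $w_1,\dots,w_t$ and to $x^{(1)},\dots,x^{(t)}$. This is possible since $d>2T$. All later columns will also be orthogonal to $x^{(t)}$. The germ of $F$ at $x^{(t)}$ is thus determined by $w_1,\dots,w_{t+1}$, and we return it. The resulting map lies in $\cF_{\eps,d}$, has $F(0)=-w_1$, and satisfies $|\langle F(x^{(t)}),w_1\rangle|\ge1-1/L\ge3/4$ for all $t\le T$.
\end{proof}

\subsubsection{The Algorithm}

\begin{lemma}[midpoint estimate]\label{lem:mid}
For $F\in\cF_{\eps,d}$ and $a,b\in\R^d$,
\[
\Big\|F(a)+F(b)-2F\Big(\frac{a+b}2\Big)\Big\|\le C\eps\|a-b\| .
\]
\end{lemma}
\begin{proof}
Let $p=(a+b)/2$ and $\ell=\|a-b\|>0$. The function
\[
\phi(y)=\tfrac12\|F(a)-y\|^2+\tfrac12\|F(b)-y\|^2-\|F(p)-y\|^2
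\]
is affine, with gradient $2F(p)-F(a)-F(b)$. If $\|y-F(p)\|\le\ell$, then $y=F(x)$ for some $x$ with $\|x-p\|\le2\ell$. By \eqref{eq:iso} and the parallelogram law, $\phi(y)=\ell^2/4+O(\eps\ell^2)$. Thus $\phi$ varies by $O(\eps\ell^2)$ on a ball of radius $\ell$, which bounds its gradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=e^{c_1/\eps}$ and $\kappa=\min\{1,L/\sqrt d\}$. We choose the absolute constant $c_1$ small, and then $c$ much smaller. Put $r=\|F(x)\|$ and write $x-x^*=\ell e$ with $\|e\|=1$, so that $|r-\ell|\le\eps\ell$.

Consider the slopes $S(a,t)=(F(a+te)-F(a))/t$. For $t>0$, Lemma~\ref{lem:mid} and \eqref{eq:iso} give
\[
\|S(a,t)-S(a,2t)\|\le C\eps,\qquad \|S(a,t)-S(a',t)\|\le3\|a-a'\|/t .
\]
Write the sampled point as $x+\kappa rg=a+te$, where $a-x\perp e$. Then $t\sim N(0,\kappa^2r^2)$ is independent of $a$. By Markov's inequality, $\|a-x\|\le2Lr$ with probability at least $3/4$. Fix such an $a$, so that $\|a-x^*\|\le5L\ell$. By Fubini's theorem, we may assume that $F$ is differentiable at almost every point of $a+\R e$.

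Double the length $\lceil2\log_2L\rceil$ times, move the base point from $a$ to $x^*$, and then halve the length as many times. This gives
\[
\|S(a,\ell)-S(x^*,\ell)\|\le\beta:=C\eps\log L+15/L .
\]
Our choice of constants makes $\beta$ as small as we wish. Since $S(x^*,\ell)=F(x)/\ell$, the vectors $v(t)=DF(a+te)^\top F(x)/r$ satisfy
\[
\frac1\ell\int_0^\ell\langle v(t),e\rangle\,dt=\langle S(a,\ell),F(x)/r\rangle\ge1-\eps-\beta,
\qquad \|v(t)\|\le1+\eps .
\]
Hence $\langle v(t),e\rangle\ge1-3\eps-2\beta$ on a subset of $[0,\ell]$ of measure at least $\ell/2$. On this subset $\|v(t)-e\|^2\le9\eps+4\beta$, and therefore
\[
\|x^+-x^*\|=\|\ell e-rv(t)\|\le r/4,\qquad \|F(x^+)\|\le r/2 .
\]
The Gaussian variable $t$ falls in this subset with probability at least
\[
\frac{\ell}{2\sqrt{2\pi}\,\kappa r}\exp\Big(-\frac{\ell^2}{2\kappa^2r^2}\Big)
\ge\frac1{11}\exp\Big(-2-\frac{2d}{L^2}\Big).
\]
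This proves the probability bound. Each trial uses one Jacobian and one new value, and that value shows whether the trial succeeded. Independent repetition at $x=0$ gives the bound on $Q(\eps,d)$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For square systems with a local oracle, conditioning alone gives dimension-free complexity when the distortion is below a small multiple of $1/\log d$, and then only with randomization. Above a large multiple of $1/\log d$, the complexity is exponential in a power of $d$, even for smooth maps.

We have not determined that power. For a fixed small $\eps$, our bounds place $\log Q(\eps,d)$ between $d^{1/3-o(1)}$ and $O(d)$. We also do not know whether the transition occurs at a single value of $\eps\log d$. Finally, our hard maps vary on exponentially small scales, so the results do not conflict with guarantees that depend on a Lipschitz constant for the Jacobian. They show that, above the threshold, a bound on the condition number cannot replace such an assumption.

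\end{document}
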